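# Optimal Decoding of One-vs-Rest Average Precision for Multi-Class Imbalanced Data Mining

Claude

*Autonomous unpublished manuscript*

***Abstract*—Methods that maximize average precision (AP) are designed for two classes. They are extended to $K$ classes by training one ranker per class, but a classifier must then turn $K$ rankings into one label. In this paper, we determine how much accuracy such rankings guarantee. For every $K$, we give the exact worst-case accuracy as a function of the mean AP (mAP), and a decoder (*i.e.*, SDAP) that attains it from the $K$ precision-recall curves alone. The accuracy is always at least $1-\sqrt{1-\mathrm{mAP}}\ge \mathrm{mAP}/2$, and the constant $1/2$ is optimal. A weighted decoder (*i.e.*, WDAP) extends this inequality to arbitrary class weights. Furthermore, if mAP is within $\epsilon$ of its optimum, the worst-case excess classification error under optimal decoding is $\Theta(\min\{\sqrt{K\epsilon},\epsilon^{1/3}\})$. Thus AP gives a regret bound independent of the number of classes, and its optimal exponent is $1/3$. No bound independent of $K$ holds for the area under the ROC curve.**

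***Index Terms*—AUPRC, imbalanced multi-class classification, one-vs-rest reduction, regret bounds**

## I. Introduction

When one class is rare, a model can have high accuracy and still miss that class entirely. The area under the precision-recall curve (AUPRC) is therefore a common training target, and several stochastic methods optimize its estimator AP with convergence guarantees [1]–[3]. Wu, Huang and Huang [1], who proposed the recursive momentum methods ROAP and AROAP, also suggest a multi-class extension in which each class is ranked against all the others. The resulting tasks are imbalanced even if the original classes are not.

This extension returns score functions $h_1,\dots,h_K$. On a data set with $m_k$ points of class $k$, the quality of $h_k$ is

$$\mathrm{AP}_k=\frac1{m_k}\sum_{i:\,y_i=k}\frac{\#\{j: y_j=k,\ h_k(x_j)\ge h_k(x_i)\}}{\#\{j: h_k(x_j)\ge h_k(x_i)\}}.\tag{1}$$

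In an application such as diagnosis, however, each point must finally receive one label.

The first difficulty is that AP compares points within a class, whereas a prediction compares classes at a point. An increasing transformation of $h_k$ leaves (1) unchanged, so the raw scores are not comparable. Calibrating them does not remove the problem: the largest calibrated score can perform at chance level when the mean AP is about $1/2$.

The second difficulty is that AP does not decompose over points. The cost of a ranking mistake depends on how many points are ranked above it. A mistake deep in a list may be almost free for AP and still change the predicted label.

This leads to a natural question: *how much classification accuracy does one-vs-rest AP guarantee, and must the guarantee vanish as the number of classes grows?* To our knowledge, this question has not been studied. Our main contributions are as follows.

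- We find the exact accuracy guaranteed by a given mAP for every $K$, and propose a decoder, SDAP, that attains it.
- We propose WDAP, which guarantees $1-\sqrt{1-\mathrm{mAP}}$ for arbitrary class weights. In particular, macro-averaged AP controls balanced accuracy at any imbalance.
- We prove that an mAP regret of $\epsilon$ gives a classification regret of $O(\min\{\sqrt{K\epsilon},\epsilon^{1/3}\})$ after isotonic calibration, and that no decoder achieves a better order.

## II. Related Work

### A. AUPRC Optimization

Qi et al. [2], Wang et al. [3] and Wu et al. [1] study the complexity of finding a stationary point of a smoothed AP. Jiang et al. [4] treat general coupled compositional problems, and Wen et al. [5] study generalization. Our results apply to the trained scores, however they were obtained. Eban et al. [6] write AUPRC as an integral of recall at fixed precision and attach Lagrange multipliers to the precision constraints. Lemma 1 uses this idea, with multipliers that we choose in advance for all distributions.

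### B. From Ranking to Classification

Cortes and Mohri [7] compare the area under the ROC curve (AUROC) with the error rate. The closest work to ours is by Narasimhan and Agarwal [8]. For two classes, they show that an AUROC regret of $\epsilon$ yields $O(\sqrt\epsilon)$ classification regret after thresholding, and $O(\sqrt\epsilon)$ squared-loss regret after isotonic calibration. The pairwise comparison in our Lemma 2 is in the spirit of their calibration result. Applied class by class, their bounds grow with $K$, and Section IV-C shows that this is unavoidable for AUROC.

Juba and Le [9] relate the precision and recall of a binary classifier to its error when the precision exceeds $1/2$. Pu et al. [10] develop a framework for regret transfer between evaluation metrics.

### C. One-vs-Rest Reductions and Calibration

Classical one-vs-rest guarantees start from binary error rates [11] or pointwise surrogate risks [12]. Zadrozny and Elkan [13] calibrate each binary score by isotonic regression, which amounts to taking the ROC convex hull [14]. The decoder in Theorem 3 is theirs. Our contribution there is its optimal regret bound in terms of AP.

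### D. Minimax Decision Rules

Posteriors that are uniform on a subset of classes are extremal in the relation between entropy and error probability [15]. They are also extremal here. SDAP uses the sparsemax map [16], which is closely related to adversarial zero-one classification [17]. Predicting with probabilities proportional to squared estimates, as WDAP does, appears in [18].

**TABLE I: Comparison of guarantees for classification**

| Result | Input | Classes | Guarantee |
|---|---|---|---|
| [11] | mean binary error $\epsilon$ | $K$ | error $O(K\epsilon)$ |
| [8] | AUROC regret $\epsilon$ | 2 | regret $O(\sqrt\epsilon)$ |
| Theorem 1 | mAP $A$ | $K$ | accuracy $\alpha_K(A)$, exact |
| Theorem 2 | weighted mAP $A$ | $K$ | weighted accuracy $\ge1-\sqrt{1-A}$ |
| Theorems 3, 4 | mAP regret $\epsilon$ | $K$ | regret $\Theta(\min\{\sqrt{K\epsilon},\epsilon^{1/3}\})$ |

## III. The Proposed Method

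**Notation:** Let $(X,Y)$ be a random example with $Y\in\{1,\dots,K\}$ and $K\ge2$. We write $Y_k=\mathbf I(Y=k)$, $\mu_k=P(Y=k)>0$, $\eta_k=P(Y=k\mid X)$ and $a_+=\max\{a,0\}$. A *decoder* is a possibly randomized map from $(h_1(X),\dots,h_K(X))$ to a label $\hat Y$.

### A. Preliminaries

For thresholds $s$ with $P(h_k(X)\ge s)>0$, let $\mathrm{Prec}_k(s)=P(Y=k\mid h_k(X)\ge s)$. Define

$$\mathrm{AP}_k=\mathbb E[\mathrm{Prec}_k(h_k(X))\mid Y=k].$$

For an empirical distribution, this is (1). For positive weights $\omega_k$ that sum to one, let

$$\mathrm{mAP}_\omega=\sum_k\omega_k\mathrm{AP}_k,\qquad \mathrm{Acc}_\omega=\sum_k\omega_kP(\hat Y=k\mid Y=k).$$

We omit the subscript when $\omega_k=\mu_k$, so that $\mathrm{Acc}=P(\hat Y=Y)$. The weights $\omega_k=1/K$ give macro-averaged AP and balanced accuracy.

Both proposed decoders first replace each score by its interpolated precision [19],

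$$z_k(x)=\sup_{s\le h_k(x)}\mathrm{Prec}_k(s).\tag{2}$$

They then transform $z_k$ using a measurable function $\psi$ with $0\le\psi(z)<z$ on $(0,1)$. To such a function we associate

$$g(z)=\int_0^z\frac{v}{v-\psi(v)}\,dv,\qquad c(z)=\int_0^z\psi(v)\,dg(v).\tag{3}$$

### B. Sparsemax Decoding of AP: SDAP

Let $d_j=\frac1{j-1}-\frac1{j+1}$ for $2\le j<K$, and let $d_K=\frac1{K-1}$. Given $\lambda>0$, set $p_1=1$ and define $p_j=p_j(\lambda)\in(1/j,p_{j-1})$ by

$$\int_{p_j}^{p_{j-1}}\frac{z}{z-1/j}\,dz=\lambda d_j,\qquad j=2,\dots,K.\tag{4}$$

The integral increases from $0$ to $\infty$ as $p_j$ decreases to $1/j$, so there is a unique solution. It is smooth in $\lambda$ by the implicit function theorem. For $1/K<A<1$, define

$$\alpha_K(A)=\frac1K+\sup_{\lambda>0}\frac{A-p_K(\lambda)}{\lambda}.\tag{5}$$

**Algorithm 1** SDAP Algorithm

1. **Input:** $\lambda>0$, the functions $\mathrm{Prec}_k$, and the scores of a point $x$.
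2. Compute $p_1,\dots,p_K$ from (4).
3. Set $\psi=1/j$ on $(p_j,p_{j-1}]$ and $\psi=0$ on $[0,p_K]$. Define $g$ by (3).
4. Find $\theta$ such that the numbers $q_k=(g(z_k(x))/\lambda-\theta)_+$ sum to one.
5. **Output:** class $k$ with probability $q_k$.

### C. Weighted Decoding of AP: WDAP

To handle arbitrary weights, we use a continuous $\psi$. Fix $\varphi\in(0,\pi/2)$. For $0\le r\le2\varphi$, let

$$Z(r)=e^{-r\tan\varphi}\,\frac{\cos(r-\varphi)}{\cos\varphi},\qquad \Psi(r)=e^{-r\tan\varphi}\,\frac{\sin(2\varphi-r)}{\sin2\varphi}.\tag{6}$$

Appendix C shows that $Z$ decreases from $1$ to $\nu=e^{-2\varphi\tan\varphi}$.

**Algorithm 2** WDAP Algorithm

1. **Input:** $\varphi$, the weights $\omega_k$, the priors $\mu_k$, and the functions $\mathrm{Prec}_k$.
2. Set $\psi(Z(r))=\Psi(r)$, and $\psi=0$ on $[0,\nu]$.
3. Draw independent standard exponential variables $E_1,\dots,E_K$ once. Set $b_k=\sqrt{\omega_k/(\mu_kE_k)}$.
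4. **Output:** the classifier $x\mapsto\arg\max_k b_k\psi(z_k(x))$.

### D. Accuracy and Regret Analysis

The accuracy guarantees hold for every distribution, including empirical distributions with tied scores.

**Lemma 1:** If $g(1)<\infty$, then $\mu_k\mathrm{AP}_k\le\mathbb E[Y_k\,g(z_k)-c(z_k)]$ for every $k$.

**Theorem 1:** Let $1/K<A<1$. The supremum in (5) is attained, and the following statements hold.

(i) Whenever $\mathrm{mAP}\ge A$, SDAP with a maximizing $\lambda$ has $\mathrm{Acc}\ge\alpha_K(A)$.

(ii) There are a distribution with equal class priors and scores with $\mathrm{AP}_k=A$ for all $k$, on which no classifier has accuracy above $\alpha_K(A)$.

**Theorem 2:** For any weights, WDAP satisfies

$$\mathrm{Acc}_\omega\ge\frac{\mathrm{mAP}_\omega-e^{-2\varphi\tan\varphi}}{2\sin^2\varphi}\tag{7}$$

on average over $b$, and hence for some fixed $b$. If $0<\mathrm{mAP}_\omega<1$ and $\sin^2\varphi=\sqrt{1-\mathrm{mAP}_\omega}$, the right side is at least $1-\sqrt{1-\mathrm{mAP}_\omega}$.

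**Corollary 1:** We have $\alpha_K(A)\ge1-\sqrt{1-A}\ge A/2$ and $\inf_{K,A}\alpha_K(A)/A=1/2$. For fixed $K$, as $A\to1$,

$$1-\alpha_K(A)\sim\sqrt{2\sigma_K(1-A)},\qquad \sigma_K=\sum_{j=1}^{K-1}\frac1{j^2(j+1)^2}.$$

**Remark 1:** The constant $2\sigma_K$ equals $0.5$ for two classes and increases only to $2\pi^2/3-6\approx0.58$ as $K\to\infty$.

With noisy labels, even the best ranker has AP below one. We therefore also compare with the Bayes optimum.

**Assumption 1:** Each $h_k(X)$ has a continuous distribution.

This can be arranged by breaking ties at random. Let $U_k$ be the fraction of the population that $h_k$ ranks above $X$, so that $U_k$ is uniform on $[0,1]$. Let $R_k(u)=P(Y=k,\,U_k\le u)$, and let $\hat R_k$ be its least concave majorant. The isotonic calibration of $h_k$ is $\hat\eta_k=\hat R_k'(U_k)$, and the *isotonic decoder* [13] outputs $\arg\max_k\hat\eta_k$.

Let $\mathrm{AP}_k^*$ be the AP of sorting by $\eta_k$ with random tie-breaking, which is optimal by (12) below. Put $\mathrm{mAP}^*=\sum_k\mu_k\mathrm{AP}^*_k$ and $\mathrm{Acc}^*=\mathbb E\max_k\eta_k$.

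**Lemma 2:** Under Assumption 1, for every $k$ and $\tau\in(0,1]$,

$$\mathbb E\big|\max\{\eta_k,\tau\}-\max\{\hat\eta_k,\tau\}\big|\le(1+2\sqrt2)\,\mu_k\sqrt{\frac{\mathrm{AP}^*_k-\mathrm{AP}_k}{\tau}}.$$

**Theorem 3:** Suppose Assumption 1 holds, and let $\epsilon=\mathrm{mAP}^*-\mathrm{mAP}$. The isotonic decoder satisfies

$$\mathrm{Acc}^*-\mathrm{Acc}\le\min\{5\epsilon^{1/3},\ 10\sqrt{K\epsilon}\}.$$

If $\max_k\eta_k\ge\kappa>0$ almost surely, $K$ may be replaced by $1/\kappa$.

**Theorem 4:** For every $K\ge2$ and $\epsilon\in(0,1]$, there are a distribution with equal class priors and scores satisfying Assumption 1 such that $\mathrm{mAP}^*-\mathrm{mAP}\le\epsilon$, while every decoder has

$$\mathrm{Acc}^*-\mathrm{Acc}\ge\tfrac1{14}\min\{\epsilon^{1/3},\ \sqrt{K\epsilon}\}.$$

This includes decoders chosen with full knowledge of the distribution.

## IV. Examples

Since our results concern worst cases, we examine them on instances that can be evaluated exactly.

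### A. Shortlist Distributions

Let $\rho_1,\dots,\rho_K>0$ sum to one. Draw $J\sim\rho$, a uniformly random set $S$ of $J$ classes, a label $Y$ uniform on $S$, and an independent $\xi$ uniform on $(0,1)$. Let $X=(S,\xi)$. Set $h_k=-(J+\xi)$ for $k\in S$ and $h_k=-(K+1+\xi)$ otherwise.

The class priors are equal, and $\mathrm{Acc}^*=\mathbb E[1/J]$. Write $M_j=\sum_{i\le j}\rho_i$ and $N_j=\sum_{i\le j}i\rho_i$. For $k\in S$ and $J=j$,

$$\mathrm{Prec}_k(h_k(X))=\frac{M_{j-1}+\xi\rho_j}{N_{j-1}+\xi j\rho_j}.\tag{8}$$

Precision is continuous and nonincreasing down each ranking, since $h_k$ sorts by $\eta_k$.

For $\rho_j=1/K$, the value (8) is at least $M_j/N_j=2/(j+1)$. Hence

$$\mathrm{Acc}^*=\frac1K\sum_{j=1}^K\frac1j,\qquad \mathrm{mAP}\ge\frac2K\sum_{j=1}^K\frac1{j+1}.\tag{9}$$

Thus mAP can be almost twice the Bayes accuracy.

### B. Deterministic Decoders

The randomization in our decoders cannot be dropped. Let $K\ge3$, and consider any deterministic decoder chosen from the $K$ separate laws of $(h_k(X),Y_k)$.

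Given a cyclic order $v_1,\dots,v_K$ of the classes, form $K$ points. Point $i$ has label $v_{i+1}$, score $1$ for classes $v_i$ and $v_{i+1}$, and score $0$ otherwise. Every $\mathrm{AP}_k$ equals $1/2$. The separate laws do not depend on the order, so neither does the decoder.

Orient each pair of classes as $k\to l$ so that the decoder does not output $l$ when exactly $k$ and $l$ have score $1$. Every tournament has a directed Hamiltonian path [20]. If we take this path as the order, the first $K-1$ points are misclassified. The accuracy is then at most $1/K$, whereas SDAP guarantees more than $0.29$.

Breaking ties at random does not rescue the isotonic decoder. Take $v_i=i$, give point $i$ mass proportional to $e^{\gamma i^2}$ with $\gamma>0$, and add $\xi$ to the scores. The calibrated value of class $k$ on its two points strictly decreases with $k$, so the same $K-1$ points are misclassified. As $\gamma\to0$, mAP tends to $1/2$ and the accuracy tends to $1/K$.

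### C. Comparison with AUROC

Let $Y$ be uniform and determined by $X$. Let $S$ be a uniformly random set of $J$ classes containing $Y$, and let $h_k=\mathbf I(k\in S)+\xi$. Every class has AUROC $1-\frac{J-1}{2(K-1)}$. No decoder has accuracy above $1/J$, although $\mathrm{Acc}^*=1$. With $J=\lfloor\sqrt K\rfloor$, the AUROC tends to one while the accuracy tends to zero. Hence AUROC admits no guarantee independent of $K$.

## V. Conclusion

We determined what one-vs-rest AP guarantees for multi-class classification. The worst-case accuracy is exactly $\alpha_K(\mathrm{mAP})$, and the worst-case regret has order $\min\{\sqrt{K\epsilon},\epsilon^{1/3}\}$. Both statements use prevalence weights, which agree with macro-averaging for equal priors. For other weights we proved the bound (7), without claiming that it is exact. We did not study the cost of estimating the population curves from samples.

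## APPENDIX

### A. Proof of Lemma 1

For $v\in(0,1)$, the event $B_v=\{z_k>v\}$ is the union of the nested events $\{h_k\ge s\}$ with $\mathrm{Prec}_k(s)>v$. Therefore $\mathbb E[(Y_k-v)\mathbf I_{B_v}]\ge0$. Adding $\psi(v)/(v-\psi(v))$ times this quantity gives

$$\mathbb E[Y_k\mathbf I_{B_v}]\le\frac{v}{v-\psi(v)}\,\mathbb E[(Y_k-\psi(v))\mathbf I_{B_v}].$$

Integrate over $v$. The left side becomes $\mathbb E[Y_kz_k]\ge\mu_k\mathrm{AP}_k$, and the right side becomes $\mathbb E[Y_kg(z_k)-c(z_k)]$. ∎

Equality holds if $z_k=\mathrm{Prec}_k(h_k)$ and $B_v$ has precision exactly $v$ whenever $\psi(v)>0$.

### B. Proof of Theorem 1

For $J<K$, telescoping gives

$$\sum_{j>J}d_j=\frac1J+\frac1{J+1}-\frac1K,\qquad \sum_{j>J}\frac{d_j}{j}=\frac1{J(J+1)}.$$

By (4), the measure $dg$ gives mass $\lambda d_j$ to $\{\psi=1/j\}$ and mass $p_K$ to $\{\psi=0\}$. Thus, for every $1\le J\le K$,

$$\int_0^1(1-J\psi)_+\,dg=p_K+\lambda\sum_{j>J}d_j\Big(1-\frac Jj\Big)=p_K+\lambda\Big(\frac1J-\frac1K\Big).\tag{10}$$

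*The guarantee.* Fix a point, let $S$ be the support of $q$, and let $J=|S|$. Then $\lambda\theta=\frac1J\sum_{k\in S}g(z_k)-\frac\lambda J$. Every class $y$ satisfies $g(z_y)\le\lambda q_y+\lambda\theta$. Since $c\ge0$,

$$\begin{aligned}g(z_y)-\sum_kc(z_k)&\le\lambda q_y-\frac\lambda J+\frac1J\sum_{k\in S}\int_0^{z_k}(1-J\psi)\,dg\\&\le p_K+\lambda\Big(q_y-\frac1K\Big),\end{aligned}$$

where the last step uses (10). Taking $y=Y$ and summing Lemma 1 over the classes, we obtain

$$\mathrm{mAP}\le p_K(\lambda)+\lambda(\mathrm{Acc}-1/K).\tag{11}$$

*The equality case.* Fix $\lambda$. Set $N_0=0$ and

$$N_j=N_{j-1}\,\frac{p_{j-1}-1/j}{p_j-1/j},\qquad j=2,\dots,K,$$

with $N_1>0$ chosen so that $p_KN_K=1$. Let $\rho_j=(N_j-N_{j-1})/j>0$. The recursion gives $p_jN_j-p_{j-1}N_{j-1}=\rho_j$ for $j\ge2$, and $p_1N_1=\rho_1$. Hence $M_j=p_jN_j$ and $\sum_j\rho_j=1$.

Consider the shortlist distribution of Section IV-A with this $\rho$. Denote its mAP by $A(\lambda)$ and its Bayes accuracy by $a(\lambda)$. Precision is continuous and nonincreasing down each ranking, and it passes through every value in $(p_K,1)$. Thus Lemma 1 holds with equality.

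Classes outside the shortlist have $z_k\le p_K$, so $c(z_k)=0$. By (8), the $J$ shortlisted classes share a value $z\in[p_J,p_{J-1}]$, with $z=1$ if $J=1$. Consequently,

$$g(z_Y)-\sum_kc(z_k)=\int_0^z(1-J\psi)\,dg=\int_0^1(1-J\psi)_+\,dg.$$

By (10), $A(\lambda)=p_K(\lambda)+\lambda(a(\lambda)-1/K)$.

Applying (11) to this distribution with any other parameter $\lambda'$ gives $A(\lambda)\le p_K(\lambda')+\lambda'(a(\lambda)-1/K)$. Hence $\lambda$ attains the supremum in (5) at $A=A(\lambda)$, and $\alpha_K(A(\lambda))=a(\lambda)$.

*All values of $A$ occur.* The function $A(\lambda)$ is continuous. By (4), $p_{j-1}-p_j\le\lambda d_j$, so $A(\lambda)\ge p_K\to1$ as $\lambda\to0$. As $\lambda\to\infty$, we have $a(\lambda)-1/K\le1/\lambda$, so $\rho_K\to1$. Then (8) and dominated convergence give $A(\lambda)\to1/K$.

Every $A\in(1/K,1)$ is therefore of the form $A(\lambda)$. By symmetry, all classes have the same AP. This proves attainment and (ii), and (11) gives (i). ∎

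### C. Proof of Theorem 2

Put $\lambda=2\sin^2\varphi$. The addition formulas applied to (6) give

$$Z-\Psi=\frac{e^{-r\tan\varphi}\sin r}{\sin2\varphi},\qquad Z'=-2\tan\varphi\,(Z-\Psi),\qquad \Psi'=-\frac{Z}{\sin2\varphi}.$$

Thus $(Z,\Psi)$ decreases from $(1,1)$ to $(\nu,0)$. On $(\nu,1)$ we have $0<\psi(z)<z$ and $z/(z-\psi(z))=2\lambda\psi'(z)$. It follows that

$$g(z)=\min\{z,\nu\}+2\lambda\psi(z),\qquad c(z)=\lambda\psi(z)^2.$$

Write $w_k=\omega_k/\mu_k$, $\psi_k=\psi(z_k)$ and $W=\sum_kw_k\psi_k^2$. Multiplying Lemma 1 by $w_k$ and summing yields

$$\mathrm{mAP}_\omega\le\nu+\lambda\,\mathbb E[2w_Y\psi_Y-W].$$

If $W>0$, WDAP selects the smallest of independent exponential variables with rates $w_k\psi_k^2$. It therefore outputs $k$ with probability $q_k=w_k\psi_k^2/W$, and

$$2w_Y\psi_Y-W\le\frac{w_Y^2\psi_Y^2}{W}=w_Yq_Y.$$

If $W=0$, the left side is zero, so it is at most $w_Yq_Y$ for any tie rule. Since $\mathbb E[w_Yq_Y]$ is the average of $\mathrm{Acc}_\omega$ over $b$, this proves (7).

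The function $\varphi\tan\varphi+2\ln\cos\varphi$ vanishes at zero and has derivative $(\varphi-\sin\varphi\cos\varphi)/\cos^2\varphi\ge0$. Hence $\nu\le\cos^4\varphi$. With $s=\sin^2\varphi=\sqrt{1-\mathrm{mAP}_\omega}$, the right side of (7) is at least

$$\frac{1-s^2-(1-s)^2}{2s}=1-s.\qquad∎$$

### D. Proof of Corollary 1

Applying Theorem 2 to the distribution in Theorem 1(ii) gives the lower bound. Theorem 1(i) and (9), with $K\to\infty$, show that the infimum of $\alpha_K(A)/A$ is $1/2$.

Now fix $K$ and use the notation of Appendix B. The function $A(\lambda)$ is continuous, is less than one, and tends to $1/K$ at infinity. Hence $A(\lambda)\to1$ forces $\lambda\to0$. In this limit $p_j=1-O(\lambda)$, so (4) gives

$$\ln\frac{N_j}{N_{j-1}}=\int_{p_j}^{p_{j-1}}\frac{dz}{z-1/j}=\lambda d_j+O(\lambda^2).$$

Since $N_K=1/p_K$, we get $\rho_j=\lambda d_j/j+O(\lambda^2)$ for $j\ge2$. Therefore

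$$1-a(\lambda)=\lambda\sum_{j=2}^K\frac{d_j(j-1)}{j^2}+O(\lambda^2)=\sigma_K\lambda+O(\lambda^2).$$

The sum equals $\sigma_K$ because it is $1/4$ for $K=2$ and increases by $1/(K^2(K+1)^2)$ from $K$ to $K+1$.

By Appendix B, the map $\lambda'\mapsto p_K(\lambda')+\lambda'(a(\lambda)-1/K)$ is minimized at $\lambda$. Thus $p_K'(\lambda)=1/K-a(\lambda)$. Integrating from $p_K(0+)=1$ and substituting into the formula for $A(\lambda)$ gives $1-A(\lambda)=\sigma_K\lambda^2/2+O(\lambda^3)$. Eliminating $\lambda$ completes the proof. ∎

### E. Proof of Lemma 2

We drop the class index and set $R(u)=\mu$ for $u\ge1$. The function $R$ is 1-Lipschitz, and the precision at rank $u$ is $R(u)/u$. Integration by parts and the layer-cake formula give

$$\mu\,\mathrm{AP}=\frac12\int_0^\infty\frac{R(u)^2}{u^2}\,du,\qquad R(u)\le R^*(u):=\int_0^1\min\{u,P(\eta>t)\}\,dt.\tag{12}$$

Sorting by $\eta$ attains $R^*$. Since $R^*$ is concave, $R\le\hat R\le R^*\le\min\{u,\mu\}$. In particular, $0\le\hat\eta\le1$. Put $D=R^*-\hat R$ and $\Gamma=\mu^2(\mathrm{AP}^*-\mathrm{AP})$. Then

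$$\Gamma\ge\frac\mu2\int_0^1D\,\frac{R^*+\hat R}{u^2}\,du\ge\frac12\int_0^1D\left[\Big(\frac{R^*}u\Big)^2+\Big(\frac{\hat R}u\Big)^2\right]du.\tag{13}$$

The majorant $\hat R$ is linear on each interval where it exceeds $R$. Hence $\hat R=R$ at each point $m(s)=P(\hat\eta>s)$. This says that $\mathbb E[(\eta-\hat\eta)\mathbf I(\hat\eta>s)]=0$ for all real $s$, so

$$\mathbb E[\eta\mid\hat\eta]=\hat\eta.\tag{14}$$

Define $F(t)=P(\eta\le t<\hat\eta)$ and $\delta=\mathbb E(\eta-\tau)_+-\mathbb E(\hat\eta-\tau)_+$. By (14) and Jensen's inequality, $\delta\ge0$. The identity $|x|=x+2(-x)_+$ gives

$$\mathbb E\big|\max\{\eta,\tau\}-\max\{\hat\eta,\tau\}\big|=\delta+2\int_\tau^1F(t)\,dt.\tag{15}$$

*The first term.* Suppose $\delta>0$. Let $u_0=P(\eta>\tau)$ and $P_0=R^*(u_0)/u_0>\tau$, so that $\mathbb E(\eta-\tau)_+=(P_0-\tau)u_0$. For $u\le u_0$, we have $R^*(u)\ge P_0u$ by concavity, and $\hat R(u)\le\tau u+\mathbb E(\hat\eta-\tau)_+$. Hence

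$$D(u)\ge\big(\delta-(P_0-\tau)(u_0-u)\big)_+.$$

On $[0,u_0]$, the right side is a triangle of height $\delta$ and base $\delta/(P_0-\tau)\le u_0$. By (13),

$$\Gamma\ge\frac{P_0^2\,\delta^2}{4(P_0-\tau)}\ge\tau\delta^2.\tag{16}$$

*The second term.* Concavity gives $R^*(u)/u\ge\hat R(u)/u\ge\hat R'(u)$. Thus (13) implies

$$\Gamma\ge\int_0^1D(u)\hat R'(u)^2\,du=\int_0^12s\int_0^{m(s)}D(u)\,du\,ds.\tag{17}$$

Fix $s$, and let $B=\{\hat\eta>s\}$ and $m=P(B)$. For a random variable $\zeta\in[0,1]$, put

$$L_\zeta(u)=\int_0^1\min\{u,P(B,\zeta>t)\}\,dt.$$

With primes denoting an independent copy,

$$\int_0^mL_\zeta(u)\,du=m\,\mathbb E[\zeta\mathbf I_B]-\tfrac12\mathbb E[\min\{\zeta,\zeta'\}\mathbf I_B\mathbf I_{B'}].$$

On $[0,m]$ we have $\hat R=L_{\hat\eta}$ and $R^*\ge L_\eta$. Using (14), we obtain

$$2\int_0^mD\,du\ge\mathbb E\big[(\min\{\hat\eta,\hat\eta'\}-\min\{\eta,\eta'\})\mathbf I_B\mathbf I_{B'}\big].$$

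Condition on $(\hat\eta,\hat\eta')$, and by symmetry suppose $\hat\eta\le\hat\eta'$. By (14), the difference of minima has the same conditional mean as $(\eta-\eta')_+$. By conditional independence and Jensen's inequality in $\eta$, this mean is at least that of $(\hat\eta-\eta')_+$. Moreover,

$$(\hat\eta-\eta')_+\ge\int_s^1\mathbf I(\eta\le t<\hat\eta)\,\mathbf I(\eta'\le t<\hat\eta')\,dt.$$

The last integral vanishes outside $B\cap B'$. Therefore $2\int_0^mD\,du\ge\int_s^1F(t)^2dt$. Substituting into (17) gives $\Gamma\ge\frac12\int_0^1t^2F(t)^2dt$. By the Cauchy–Schwarz inequality,

$$\int_\tau^1F(t)\,dt\le\sqrt{2\Gamma/\tau}.$$

Combining this with (15) and (16) proves the lemma. ∎

### F. Proof of Theorem 3

Let $k^*$ maximize $\eta_k$, let $\hat k$ be the prediction, and write $x^{(\tau)}=\max\{x,\tau\}$. Since $\hat\eta_{\hat k}\ge\hat\eta_{k^*}$,

$$G_\tau:=\eta_{k^*}^{(\tau)}-\eta_{\hat k}^{(\tau)}\le\sum_k\big|\eta_k^{(\tau)}-\hat\eta_k^{(\tau)}\big|.$$

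Lemma 2 and Jensen's inequality with weights $\mu_k$ give $\mathbb EG_\tau\le(1+2\sqrt2)\sqrt{\epsilon/\tau}$.

We always have $\eta_{k^*}-\eta_{\hat k}\le\tau+G_\tau$. Taking $\tau=\epsilon^{1/3}$ bounds the regret by $(2+2\sqrt2)\epsilon^{1/3}\le5\epsilon^{1/3}$. If $\epsilon=0$, let $\tau\to0$ instead.

Now suppose $\eta_{k^*}\ge\kappa$, and take $\tau=\kappa/3$. If $\eta_{\hat k}\ge\tau$, then $\eta_{k^*}-\eta_{\hat k}=G_\tau$. Otherwise,

$$\eta_{k^*}-\eta_{\hat k}\le\eta_{k^*}\le\tfrac32(\eta_{k^*}-\tau)=\tfrac32G_\tau.$$

The regret is thus at most $\frac32(1+2\sqrt2)\sqrt{3\epsilon/\kappa}\le10\sqrt{\epsilon/\kappa}$. The choice $\kappa=1/K$ is always valid. ∎

### G. Proof of Theorem 4

The construction places a ranking mistake below a long, optimally ranked part of every list. Set

$$J=\min\{\lfloor K/2\rfloor,\lfloor\epsilon^{-1/3}\rfloor\},\qquad \beta=\tfrac12\sqrt{\epsilon J^3}\le\tfrac12,$$

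$$\ell=\frac{1-1/J}{K-1},\qquad \Delta=\frac12\Big(\frac1J-\ell\Big).$$

Since $0\le\ell\le1/K\le1/(2J)$, we have $1/(4J)\le\Delta\le1/(2J)$. There are two types of points.

- With probability $1-\beta$, draw a uniformly random set of $J$ classes and let $Y$ be uniform on it. These classes get level $3$, and the others get level $0$.
- With probability $\beta$, draw a uniformly random ordered pair $(i,i')$ of distinct classes. Set $\eta_i=1/J$ and $\eta_k=\ell$ for $k\ne i$. Classes $i$ and $i'$ get level $2$, and the others get level $1$.

The input $X$ records the type, the set or ordered pair, and an independent uniform $\xi\in(0,1)$. The score $h_k$ is the level of $k$ plus $\xi$. The priors are equal, and Assumption 1 holds.

Rescale the curves of any class as $\tilde R(v)=KR(v/K)$ and $\tilde R^*(v)=KR^*(v/K)$. By (12), $\mathrm{AP}=\frac12\int_0^\infty\tilde R^2v^{-2}dv$, and likewise for $\mathrm{AP}^*$.

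The curve $\tilde R$ has slopes $1/J$, $1/J-\Delta$ and $\ell$ on consecutive intervals of lengths $(1-\beta)J$, $2\beta$ and $\beta(K-2)$. It is constant afterwards. The curve $\tilde R^*$ differs only on the middle interval, where it has slope $1/J$ on the first half and $\ell$ on the second.

Hence $\tilde R^*-\tilde R$ is a triangle of area $\beta^2\Delta$, supported on $v\ge J/2$. Both curves are at most one, so

$$\mathrm{mAP}^*-\mathrm{mAP}\le\frac{4\beta^2\Delta}{J^2}\le\frac{2\beta^2}{J^3}\le\epsilon.$$

On a point of the second type, the scores do not reveal the order of $i$ and $i'$. Given the scores, every class therefore has probability at most $1/J-\Delta$, while the Bayes classifier is correct with probability $1/J$. Finally, $J\ge\frac13\min\{K,\epsilon^{-1/3}\}$. Every decoder thus has regret at least

$$\beta\Delta\ge\frac{\sqrt{\epsilon J}}8\ge\frac1{14}\min\{\sqrt{K\epsilon},\epsilon^{1/3}\}.\qquad∎$$
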